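\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{myrem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf A Short Proof of the Maximum Principle for Monotone Fully Coupled FBSDEs Driven by Sub-diffusion with Control in the Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We give a short proof of the maximum principle of Hao, Shi and Zhang for fully coupled forward-backward stochastic differential equations driven by a sub-diffusion whose subordinator has positive drift. The control domain need not be convex, the control does not enter the diffusion coefficient, and the coefficients satisfy a monotonicity condition and have bounded derivatives in the state. The proof consists of one $L^2$ estimate and one exact formula for the increment of the cost. It uses no variational equation, no higher moments and no continuity of the derivatives. We also repair the formulation, weakening a monotonicity hypothesis that cannot hold as printed and allowing an orthogonal martingale in the backward equations. The same formula and Brouwer's theorem give the principle under initial and terminal expectation constraints, with a multiplier on the running cost.

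\section{Introduction}

Pontryagin's maximum principle \cite{PBGM} is usually proved by changing an optimal control on a short time interval and approximating the resulting change of state by the solution of a linear \emph{variational equation}. Peng \cite{Peng1990} carried this plan to second order for general controlled diffusions. For \emph{forward-backward stochastic differential equations} (FBSDEs) with a non-convex control domain and no control in the diffusion coefficient, Xu \cite{Xu1995} treated the partially coupled case. Shi and Wu \cite{SW2006} treated the fully coupled case under the monotonicity conditions of \cite{HP1995,PW1999}. Hu, Ji and Xue \cite{HJX2018} allowed a controlled diffusion coefficient, using variational equations of first and second order.

A sub-diffusion is a Brownian motion run on the inverse of an independent subordinator. Zhang and Chen studied the maximum principle \cite{ZC-SMP,ZC-multi} and fully coupled FBSDEs \cite{ZC-FBSDE,ZC-MF} for this noise. Hao, Shi and Zhang \cite[Theorem 3.1]{HSZ} gave the analogue of the theorem of Shi and Wu. Their argument solves a variational FBSDE, bounds its second moments first by $\varepsilon$ and then by $\varepsilon^{3/2}$, and bounds its fourth moments. It then estimates a further FBSDE for the approximation error, derives a variational inequality, and concludes by duality.

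In this paper we apply duality directly to the difference of two true states. When the perturbation of the drifts is measured in $L^1$ in time, monotonicity shows in one step that a spike of width $\varepsilon$ at almost any time moves the state by $O(\varepsilon)$ in $L^2$ (Lemma \ref{lem:stab}). The product rule expresses the increment of the cost as the increment of the Hamiltonian plus Taylor remainders (Lemma \ref{lem:incr}). The remainders are $o(\varepsilon)$ by dominated convergence, and the theorem follows.

The ingredients have a history. Working with the increment of the cost goes back to Rozonoer \cite{Roz}. For forward stochastic systems it was done by Mou and Yong \cite{MY2007}, by Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS}, and, through a random field, by Ma, Meng and Tang \cite{MMT}. Related formulas appear in \cite{JX} for decoupled forward-backward systems, and in \cite{NMM} for fully coupled systems in discrete time with convex control domain. Lemma \ref{lem:stab} is a form of the monotonicity estimate of \cite{HP1995,PW1999}. Our contribution is to show that these two devices alone handle spike variations of the fully coupled system. No result of the papers just cited is used without proof.

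Section 2 sets up the problem, proves the estimate and compares our hypotheses with those of \cite{HSZ}. It also includes, for completeness, a proof of well-posedness. Section 3 proves the maximum principle. Section 4 treats state constraints, Section 5 returns to the cash management model of \cite{HSZ}, and Section 6 concludes.

\section{Problem statement and preliminaries}

\subsection{Properties of sub-diffusion}

Fix $0\leqslant a<T$. Let $B$ be a one-dimensional Brownian motion, let $S$ be an independent subordinator with drift $\kappa>0$, and put
\[
L_t:=\inf\{r>0:S_r>t\},\qquad M_t:=B_{L_{(t-a)^+}}.
\]
Let $(\cF_t)$ be a filtration satisfying the usual conditions in which $M$ is a martingale. The case considered in \cite{HSZ} is the (augmented) natural filtration of $M$. Since $L$ is $\kappa^{-1}$-Lipschitz, $M$ is continuous and
\begin{equation}\label{clock}
d\langle M\rangle_t=dL_{(t-a)^+}=\lambda(t)\,dt,\qquad 0\leqslant\lambda\leqslant\kappa^{-1},
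\end{equation}
with $\lambda$ progressively measurable. We need nothing else about the noise.

For a random variable $\xi$ and a process $w$, write
\[
|\xi|_2^2:=\E\xi^2,\qquad \|w\|^2:=\E\int_0^Tw^2dt,\qquad \|w\|_\lambda^2:=\E\int_0^T\lambda w^2dt,\qquad \|w\|_1:=\int_0^T|w(t)|_2\,dt.
\]
Let $\cN$ be the set of square-integrable c\`adl\`ag martingales $N$ with $N_0=0$ and $\langle N,M\rangle=0$. Suppose that $\xi(0),\zeta(0)\in L^2(\cF_0)$ and
\[
d\xi=\alpha\,dt+\beta\,dM,\qquad d\zeta=\alpha'dt+\beta'dM+dN,
\]
where $N\in\cN$ and $\|\alpha\|,\|\alpha'\|,\|\beta\|_\lambda,\|\beta'\|_\lambda$ are finite. Then It\^o's product rule gives
\begin{equation}\label{product}
\E\big[\xi(T)\zeta(T)-\xi(0)\zeta(0)\big]=\E\int_0^T(\xi\alpha'+\zeta\alpha+\lambda\beta\beta')\,dt.
\end{equation}
The stochastic integrals have mean zero because $\sup|\xi|$ and $\sup|\zeta|$ belong to $L^2$.

\subsection{Stability and solvability of FBSDEs driven by sub-diffusion}

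Write $\theta=(x,y,z)$. Given possibly random coefficients $\Gamma=(b,f,\sigma,\phi)$ and $x_0\in L^2(\cF_0)$, consider
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dx&=[b(t,\theta)+\rho_b]\,dt+[\sigma(t,\theta)+\rho_\sigma]\,dM,\\
-dy&=[f(t,\theta)+\rho_f]\,dt-z\,dM-dN,\\
x(0)&=x_0,\qquad y(T)=\phi(x(T))+\rho_\phi.
\end{aligned}\right.
\end{equation}
The \emph{input} $\rho=(\rho_b,\rho_f,\rho_\sigma,\rho_\phi)$ consists of three progressively measurable processes with $\|\rho_b\|$, $\|\rho_f\|$, $\|\rho_\sigma\|_\lambda$ finite, and of $\rho_\phi\in L^2(\cF_T)$. We measure it by
\[
[\rho]:=\|\rho_b\|_1+\|\rho_f\|_1+\|\rho_\sigma\|_\lambda+|\rho_\phi|_2.
\]
The symbol $\Delta$ denotes the difference of the values at two points $\theta,\theta'$.

\begin{assumption}\label{A1}
i) The coefficients $b,f,\sigma$ are progressively measurable and $\phi$ is $\cF_T$-measurable. Their values at $0$ form an input, and for a constant $K$,
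\[
|\Delta b|+|\Delta f|\leqslant K(|\Delta x|+|\Delta y|+\lambda|\Delta z|),\qquad |\Delta\sigma|\leqslant K|\Delta\theta|,\qquad |\Delta\phi|\leqslant K|\Delta x|.
\]
ii) The function $\phi$ is non-decreasing, and for a constant $c>0$,
\begin{equation}\label{mono}
\Delta b\,\Delta y-\Delta f\,\Delta x+\lambda\,\Delta\sigma\,\Delta z\leqslant-c\big(|\Delta x|^2+|\Delta y|^2+\lambda|\Delta z|^2\big).
\end{equation}
\end{assumption}

\begin{mydef}
Let $\cM$ be the Banach space of progressively measurable triples with finite norm
\[
\|\theta\|_{\cM}:=\sup_{t\leqslant T}|x(t)|_2+\sup_{t\leqslant T}|y(t)|_2+\|z\|_\lambda.
\]
A \emph{solution} of \eqref{fbsde} is a triple $\theta\in\cM$ that satisfies it for some $N\in\cN$.
\end{mydef}

\begin{mylem}\label{lem:stab}
Let Assumption \ref{A1} hold. If $\Theta=(X,Y,Z)$ is the difference of two solutions of \eqref{fbsde} whose inputs differ by $\rho$, then
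\[
\|\Theta\|_{\cM}\leqslant C[\rho],
\]
where $C$ depends only on $K,c,\kappa,T$.
\end{mylem}

\begin{proof}
Put $D^2:=\|X\|^2+\|Y\|^2+\|Z\|_\lambda^2$. By i) and \eqref{clock}, $\|\Delta b\|+\|\Delta f\|+\|\Delta\sigma\|_\lambda\leqslant CD$. Taking $L^2$ norms, in turn, in
\begin{align*}
X(t)&=\int_0^t(\Delta b+\rho_b)\,ds+\int_0^t(\Delta\sigma+\rho_\sigma)\,dM,\\
Y(t)&=\E\Big[\Delta\phi+\rho_\phi+\int_t^T(\Delta f+\rho_f)\,ds\,\Big|\,\cF_t\Big]
\end{align*}
gives $\|\Theta\|_{\cM}\leqslant C(D+[\rho])$. Next apply \eqref{product} to $XY$. By \eqref{mono} and $X(T)\Delta\phi\geqslant0$,
\[
cD^2\leqslant\E\int_0^T(Y\rho_b-X\rho_f+\lambda Z\rho_\sigma)\,dt-\E[X(T)\rho_\phi]\leqslant\|\Theta\|_{\cM}[\rho].
\]
Hence $\|\Theta\|_{\cM}\leqslant C(\|\Theta\|_{\cM}[\rho])^{1/2}+C[\rho]$, and Young's inequality finishes the proof.
\end{proof}

The next result serves only to ensure that the state and adjoint processes exist. Its proof is the continuation method of \cite{HP1995,PW1999}.

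\begin{mythm}\label{thm:wp}
Under Assumption \ref{A1}, equation \eqref{fbsde} has a unique solution for every input.
\end{mythm}

\begin{proof}
Uniqueness follows from Lemma \ref{lem:stab}. For existence, first take $\Gamma_0:=(-y,x,-z,x)$ and set
\[
w(t):=\E\Big[e^{t-T}\rho_\phi+\int_t^Te^{t-s}(\rho_b+\rho_f)\,ds\,\Big|\,\cF_t\Big].
\]
By the Kunita--Watanabe decomposition, every square-integrable martingale null at $0$ has the form $\int\beta\,dM+N$ with $\|\beta\|_\lambda<\infty$ and $N\in\cN$. Thus $dw=(w-\rho_b-\rho_f)\,dt+\beta\,dM+dN$. A solution for $\Gamma_0$ is then given by
\[
z=\tfrac12(\beta+\rho_\sigma),\qquad dx=(\rho_b-x-w)\,dt+(\rho_\sigma-z)\,dM,\quad x(0)=x_0,\qquad y=x+w.
\]

The coefficients $\Gamma_s:=\Gamma_0+s(\Gamma-\Gamma_0)$, $s\in[0,1]$, satisfy Assumption \ref{A1} with common constants. Suppose that the equation for $\Gamma_s$ is solvable for every input. Map $\theta\in\cM$ to the solution for $\Gamma_s$ with input $\rho+\tau(\Gamma-\Gamma_0)(\theta)$. By Lemma \ref{lem:stab}, this map is a contraction for $0\leqslant\tau\leqslant\tau_0$, where $\tau_0>0$ does not depend on $s$. Its fixed point solves the equation for $\Gamma_{s+\tau}$ with input $\rho$. We reach $s=1$ in finitely many steps.
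\end{proof}

\subsection{The optimal control problem}

Let $U\subset\R$ be non-empty, and let $\cU$ be the set of progressively measurable $U$-valued processes $v$ with $\|v\|<\infty$. For $v\in\cU$, the state $\theta^v=(x^v,y^v,z^v)$ solves
\begin{equation}\label{state}
\left\{\begin{aligned}
dx^v&=b(t,x^v,y^v,v)\,dt+\sigma(t,x^v,y^v,z^v)\,dM,\\
-dy^v&=f(t,x^v,y^v,v)\,dt-z^v\,dM-dN^v,\\
x^v(0)&=x_0\in\R,\qquad y^v(T)=\phi(x^v(T)).
\end{aligned}\right.
\end{equation}
A control is \emph{optimal} if it minimizes over $\cU$ the cost
\[
J(v):=\E\Big[\int_0^Tg(t,x^v,y^v,v)\,dt+h(x^v(T))+\gamma(y^v(0))\Big].
\]

\begin{assumption}\label{A2}
i) The real functions $b,f,\sigma,\phi,g,h,\gamma$ are Borel, and are differentiable in the state variables $(x,y,z)$ with uniformly bounded derivatives. For each $v\in\cU$, the processes $b(\cdot,0,0,v)$, $f(\cdot,0,0,v)$, $\sigma(\cdot,0,0,0)$ are square integrable on $[0,T]\times\Omega$, and $g(\cdot,0,0,v)$ is integrable.

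ii) The function $\phi$ is non-decreasing. For some $c>0$, inequality \eqref{mono} holds for all $t$, every fixed control value in $U$, and every number $\lambda\in[0,\kappa^{-1}]$.
\end{assumption}

By Theorem \ref{thm:wp}, every $v\in\cU$ has a unique state and a finite cost. The next two remarks show that this setting contains that of \cite{HSZ}.

\begin{myrem}
Assumption \ref{A2} is weaker than \cite[Assumption 2.2]{HSZ}. That assumption asks for bounded Lipschitz derivatives in all variables, which gives i). Besides the monotonicity of $\phi$, it requires
\[
\Delta b\,\Delta y-\Delta f\,\Delta x\leqslant-c(|\Delta x|^2+|\Delta y|^2),\qquad \Delta\sigma\,\Delta z\leqslant-c(|\Delta x|^2+|\Delta y|^2+|\Delta z|^2).
\]
The first inequality plus $\lambda$ times the second gives \eqref{mono}. Some weakening is necessary, since the second inequality fails whenever $\Delta z=0\ne\Delta x$. Condition \eqref{mono} still follows if that inequality is replaced by $\Delta\sigma\,\Delta z\leqslant-c|\Delta z|^2$. It also holds, with $c=1/2$, for $b=v-y$, $f=x$, $\sigma=-z+\sqrt\kappa\sin x$. A single monotonicity condition weighted by the density of the clock is used in \cite{ZC-MF} as well.
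\end{myrem}

\begin{myrem}
The backward equations in \cite{HSZ} have no term $dN$. A solution in that sense is a solution in ours with $N=0$, so by uniqueness the two coincide whenever the former exists. We allow $N$ because, when $L$ is random, $M$ lacks the martingale representation property in its natural filtration. Zhang and Chen deal with this by enlarging the filtration; see \cite[Sections 1 and 2.2]{ZC-multi}. Adding an orthogonal martingale is the other standard remedy; see \cite{KP}. It does not affect the proofs, because $N$ is absent from \eqref{product}.
\end{myrem}

\section{Stochastic maximum principle for FBSDEs driven by sub-diffusion}

Assumption \ref{A2} is in force from now on. Fix $u\in\cU$, not necessarily optimal, with state $\theta=(x,y,z)$. Derivatives such as $b_x,\sigma_z,\phi_x,\gamma_y$ are evaluated along $(\theta,u)$. In view of \eqref{clock}, the adjoint equation of \cite{HSZ}, with a term $\widetilde N\in\cN$ allowed, is
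\begin{equation}\label{adjoint}
\left\{\begin{aligned}
dp&=(f_yp-b_yq-g_y-\lambda\sigma_yk)\,dt-\sigma_zk\,dM,\\
-dq&=(-f_xp+b_xq+g_x+\lambda\sigma_xk)\,dt-k\,dM-d\widetilde N,\\
p(0)&=-\gamma_y,\qquad q(T)=-\phi_xp(T)+h_x.
\end{aligned}\right.
\end{equation}
It has a unique solution in $\cM$. Indeed, take $\Delta\theta=s(p,q,k)$ in \eqref{mono}, divide by $s^2$ and let $s\to0$. For all $(p,q,k)\in\R^3$ this gives
\[
q(b_xp+b_yq)-p(f_xp+f_yq)+\lambda k(\sigma_xp+\sigma_yq+\sigma_zk)\leqslant-c(p^2+q^2+\lambda k^2).
\]
This is exactly \eqref{mono} for the system \eqref{adjoint} written in the unknowns $(-p,q,k)$. Since $\phi_x\geqslant0$, Theorem \ref{thm:wp} applies.

The Hamiltonian is
\[
H(t,x,y,v,p,q):=q\,b(t,x,y,v)-p\,f(t,x,y,v)+g(t,x,y,v).
\]
For $v\in\cU$ and $F=b,f,g$, put
\[
\delta^vF:=F(t,x,y,v)-F(t,x,y,u),\qquad \delta^vH:=q\,\delta^vb-p\,\delta^vf+\delta^vg.
\]
With $(X,Y,Z):=\theta^v-\theta$, define the Taylor remainders
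\begin{align*}
R_F&:=F(t,x^v,y^v,v)-F(t,x,y,v)-F_xX-F_yY&&(F=b,f,g),\\
R_\sigma&:=\sigma(t,\theta^v)-\sigma(t,\theta)-\sigma_xX-\sigma_yY-\sigma_zZ,\\
R_F&:=F(x^v(T))-F(x(T))-F_xX(T)&&(F=\phi,h),\\
R_\gamma&:=\gamma(y^v(0))-\gamma(y(0))-\gamma_yY(0).
\end{align*}

\begin{mylem}\label{lem:incr}
For every $v\in\cU$,
\begin{equation}\label{incr}
\begin{aligned}
J(v)-J(u)=\E\int_0^T\delta^vH\,dt&+\E\int_0^T(qR_b-pR_f+R_g+\lambda kR_\sigma)\,dt\\
&+\E\big[R_h+R_\gamma-p(T)R_\phi\big].
\end{aligned}
\end{equation}
\end{mylem}

\begin{proof}
By the definition of the remainders, $X(0)=0$, $Y(T)=\phi_xX(T)+R_\phi$, and
\begin{align*}
dX&=(\delta^vb+b_xX+b_yY+R_b)\,dt+(\sigma_xX+\sigma_yY+\sigma_zZ+R_\sigma)\,dM,\\
-dY&=(\delta^vf+f_xX+f_yY+R_f)\,dt-Z\,dM-d(N^v-N^u).
\end{align*}
Apply \eqref{product} to $Xq$ and to $pY$, and add. All terms containing a derivative of $b,f,\sigma$ or $\phi$ cancel, leaving
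\begin{align*}
&\E\Big[\int_0^T(g_xX+g_yY)\,dt+h_xX(T)+\gamma_yY(0)\Big]\\
&\qquad=\E\int_0^T\big[q(\delta^vb+R_b)-p(\delta^vf+R_f)+\lambda kR_\sigma\big]dt-\E[p(T)R_\phi].
\end{align*}
Adding $\E\big[\int_0^T(\delta^vg+R_g)\,dt+R_h+R_\gamma\big]$ to both sides gives \eqref{incr}.
\end{proof}

\begin{mypro}\label{prop}
Let $v_n\in\cU$ satisfy $(dt\otimes\PP)(v_n\ne u)\to0$ and $\eta_n:=\|\delta^{v_n}b\|_1+\|\delta^{v_n}f\|_1\to0$. Then
\[
J(v_n)-J(u)=\E\int_0^T\delta^{v_n}H\,dt+o(\eta_n).
\]
\end{mypro}

\begin{proof}
The triple $\theta$ solves the state equation of $v_n$ with input $(-\delta^{v_n}b,-\delta^{v_n}f,0,0)$. By Lemma \ref{lem:stab}, the difference $(X,Y,Z)=\theta^{v_n}-\theta$ satisfies
\begin{equation}\label{order}
\|(X,Y,Z)\|_{\cM}\leqslant C\eta_n.
\end{equation}
We show that each remainder term in \eqref{incr} is $o(\eta_n)$. Write $|R_\sigma|=r_n(|X|+|Y|+|Z|)$, with $r_n=0$ where the bracket vanishes. The $r_n$ are uniformly bounded because $\sigma$ is Lipschitz. By \eqref{order}, every subsequence has a further subsequence along which $(X,Y,Z)\to0$ almost everywhere on $\{\lambda>0\}$. Along it, $r_n\to0$ almost everywhere on that set, because $\sigma$ is differentiable. Dominated convergence therefore gives $\|kr_n\|_\lambda\to0$, and
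\[
\E\int_0^T\lambda|kR_\sigma|\,dt\leqslant\|kr_n\|_\lambda\,\big\||X|+|Y|+|Z|\big\|_\lambda\leqslant C\|kr_n\|_\lambda\,\eta_n=o(\eta_n).
\]
The other terms are handled in the same way, with the square-integrable weights $q$, $p$, $1$, $p(T)$ in place of $k$. For $F=b,f,g$, the ratio $|R_F|/(|X|+|Y|)$ is bounded and tends to $0$ in $dt\otimes\PP$-measure: differentiability applies on $\{v_n=u\}$, and the measure of the complement tends to $0$. The ratios $|R_\phi|/|X(T)|$, $|R_h|/|X(T)|$ and $|R_\gamma|/|Y(0)|$ are bounded and tend to $0$ in probability.
\end{proof}

We can now prove the main theorem, which contains \cite[Theorem 3.1]{HSZ}.

\begin{mythm}\label{thm:main}
Let Assumption \ref{A2} hold. Let $u$ be an optimal control, $(x,y,z)$ its state, and $(p,q,k)$ the solution of \eqref{adjoint}. Then for every $v\in\cU$,
\begin{equation}\label{smp}
H(t,x(t),y(t),v(t),p(t),q(t))\geqslant H(t,x(t),y(t),u(t),p(t),q(t)),\quad\text{a.e. }t,\ \text{a.s.}
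\end{equation}
\end{mythm}

\begin{proof}
Let $t<T$ be a Lebesgue point of the two integrable functions $\E\,\delta^vH(\cdot)$ and $|\delta^vb(\cdot)|_2+|\delta^vf(\cdot)|_2$. Let $u^\varepsilon$ equal $v$ on $[t,t+\varepsilon)$ and $u$ elsewhere. Then $\|\delta^{u^\varepsilon}b\|_1+\|\delta^{u^\varepsilon}f\|_1=O(\varepsilon)$, so Proposition \ref{prop} gives
\[
0\leqslant J(u^\varepsilon)-J(u)=\varepsilon\,\E\,\delta^vH(t)+o(\varepsilon).
\]
Consequently,
\begin{equation}\label{mean}
\text{for every }v\in\cU,\qquad \E\,\delta^vH(t)\geqslant0\quad\text{for a.e. }t.
\end{equation}
Apply \eqref{mean} to the control $w\in\cU$ that equals $v$ on the progressive set $\{\delta^vH<0\}$ and $u$ elsewhere. Since $\delta^wH=\min(\delta^vH,0)$, that set is $dt\otimes\PP$-null.
\end{proof}

\section{Stochastic maximum principle with state constraints}

Let $G_0,G_1:\R\to\R$ be differentiable with bounded derivatives, and impose
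\begin{equation}\label{constraints}
\E\,G_1(x^v(T))=0,\qquad \E\,G_0(y^v(0))=0.
\end{equation}
In \cite{HSZ} this problem is treated by Ekeland's principle. Proposition \ref{prop} makes the classical argument with finitely many spikes \cite{PBGM} available, and $U$ need not be closed or bounded.

Put $\Phi(v):=\big(\E\,G_1(x^v(T)),\,\E\,G_0(y^v(0)),\,J(v)\big)$. For $\psi\in\R^3$, the functional $\psi\cdot\Phi$ has the same form as $J$, with $(g,h,\gamma)$ replaced by
\[
(\psi_3g,\ \psi_1G_1+\psi_3h,\ \psi_2G_0+\psi_3\gamma).
\]
Let $(p^\psi,q^\psi,k^\psi)$ solve \eqref{adjoint} with this replacement, and let $H^\psi:=qb-pf+\psi_3g$. The corresponding increment
\[
\delta^vH^\psi=q^\psi\delta^vb-p^\psi\delta^vf+\psi_3\delta^vg
\]
is linear in $\psi$. Hence $\E\,\delta^vH^\psi(t)=\psi\cdot m_v(t)$ for an integrable function $m_v:[0,T]\to\R^3$.

\begin{mythm}\label{thm:con}
Let Assumption \ref{A2} hold, let $G_0,G_1$ be as above, and let $u$ minimize $J$ among the controls in $\cU$ satisfying \eqref{constraints}. Then there is $\psi\in\R^3$ with $|\psi|=1$ and $\psi_3\geqslant0$ such that, for every $v\in\cU$, inequality \eqref{smp} holds with $(H^\psi,p^\psi,q^\psi)$ in place of $(H,p,q)$.
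\end{mythm}

\begin{proof}
Call $(v,t)\in\cU\times[0,T)$ \emph{regular} if $t$ is a Lebesgue point of $m_v$ and of $|\delta^vb|_2+|\delta^vf|_2$. Let $e_1,e_2,e_3$ be the standard basis, and let $\mathcal K$ be the convex cone generated by $e_3$ and the vectors $m_v(t)$ with $(v,t)$ regular. If $\mathcal K\ne\R^3$, some unit vector $\psi$ satisfies $\psi\cdot\xi\geqslant0$ for all $\xi\in\mathcal K$. Then $\psi_3\geqslant0$ and \eqref{mean} holds for $H^\psi$, so we conclude as in Theorem \ref{thm:main}.

Suppose that $\mathcal K=\R^3$. Expand the six vectors $\pm e_j$ in the generators, and write $\xi=\sum_j(\xi_j^+e_j+\xi_j^-(-e_j))$. This yields regular pairs $(v_i,t_i)$, $1\leqslant i\leqslant d$, and continuous functions $\alpha_0,\dots,\alpha_d$ from the closed unit ball to a bounded interval $[0,A]$, such that
\[
\xi=\alpha_0(\xi)e_3+\sum_{i=1}^d\alpha_i(\xi)\,m_{v_i}(t_i),\qquad|\xi|\leqslant1.
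\]
For small $\varepsilon$, the intervals $I_i:=[t_i+iA\varepsilon,\ t_i+iA\varepsilon+\alpha_i(\xi)\varepsilon)$ are disjoint and lie in $[0,T]$. Let $u^{\varepsilon,\xi}$ equal $v_i$ on $I_i$ and $u$ elsewhere. Apply Proposition \ref{prop} to each component of $\Phi$, along arbitrary sequences $\varepsilon_n\to0$ and $|\xi_n|\leqslant1$. Regularity gives $\eta_n=O(\varepsilon_n)$, and also $\int_{I_i}m_{v_i}dt=\varepsilon\alpha_i(\xi)m_{v_i}(t_i)+o(\varepsilon)$ uniformly in $\xi$. Therefore, as $\varepsilon\to0$,
\[
\Psi_\varepsilon(\xi):=\frac{\Phi(u^{\varepsilon,\xi})-\Phi(u)}{\varepsilon}+\alpha_0(\xi)e_3\longrightarrow\xi\qquad\text{uniformly for }|\xi|\leqslant1.
\]

Each $\Psi_\varepsilon$ is continuous. Indeed, if $\xi_n\to\xi$, then $u^{\varepsilon,\xi_n}$ and $u^{\varepsilon,\xi}$ differ on a set of times whose measure tends to $0$. Both are pieced together from $u,v_1,\dots,v_d$, so the increments of $b$, $f$ and the Hamiltonians are dominated uniformly in $n$. Proposition \ref{prop}, with $u^{\varepsilon,\xi}$ as reference control, then gives $\Phi(u^{\varepsilon,\xi_n})\to\Phi(u^{\varepsilon,\xi})$.

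Fix $\varepsilon$ with $|\Psi_\varepsilon(\xi)-\xi|\leqslant\frac12$ on the ball. The map $\xi\mapsto\xi-\Psi_\varepsilon(\xi)-\frac12e_3$ sends the ball into itself, so it has a fixed point $\xi$ by Brouwer's theorem. At this point,
\[
\Phi(u^{\varepsilon,\xi})=\Phi(u)-\varepsilon\big(\alpha_0(\xi)+\tfrac12\big)e_3.
\]
Thus $u^{\varepsilon,\xi}$ satisfies \eqref{constraints} and costs less than $u$, a contradiction.
\end{proof}

\begin{myrem}
The Hamiltonian in \cite[Theorem 4.1]{HSZ} is printed with $g$ instead of $\psi_3g$. When $\psi_3>0$, dividing $\psi$ by $\psi_3$ gives that form. In general the factor is needed. Take
\[
U=\{0,1\},\quad b=v-y,\quad f=x,\quad\sigma=-z,\quad g=-v,\quad G_1(x)=\frac{x^2}{1+x^2},
\]
and let $x_0,\phi,h,\gamma,G_0$ vanish. Differentiating $\E[x^v(t)\cosh t+y^v(t)\sinh t]$ gives
\[
\E[x^v(T)]\cosh T=\E\int_0^Tv(t)\cosh t\,dt.
\]
The constraint forces $x^v(T)=0$, so $u=0$ is the only feasible control. Its adjoint processes vanish for every $\psi$. Without the factor $\psi_3$, inequality \eqref{smp} would read $-v\geqslant0$, which is false for $v=1$.
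\end{myrem}

\section{Application to the cash management problem}

The model of \cite[Section 5]{HSZ} has
\begin{gather*}
b=-m_1x-n_1y+c_1v,\qquad f=m_2x-m_1y+c_2v,\qquad\sigma=-n_2z,\qquad\phi(x)=a_0x,\\
g=\tfrac12(v-l(t))^2,\qquad h=0,\qquad\gamma(y)=-y,
\end{gather*}
where $l$ is bounded and Borel. Assumption \ref{A2} holds if $m_2,n_1,n_2>0$ and $a_0\geqslant0$. The adjoint equation does not depend on $u$, and every remainder in \eqref{incr} is zero. With $\pi:=l-c_1q+c_2p$, Lemma \ref{lem:incr} becomes
\[
J(v)-J(u)=\tfrac12\|v-\pi\|^2-\tfrac12\|u-\pi\|^2,\qquad u,v\in\cU.
\]
Let $U$ be closed, convex or not. The smallest point of $U$ nearest to $\pi(t)$ defines a control in $\cU$. Hence $u$ is optimal if and only if $u(t)$ is a point of $U$ nearest to $\pi(t)$, $dt\otimes\PP$-almost everywhere. For $U=\R$ this recovers the strategy $u=\pi$ of \cite{HSZ}, with no separate verification step.

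\section{Concluding remarks}

The proof of Theorem \ref{thm:main} applies the product rule twice: to $XY$ for stability, and to $qX+pY$ for the cost. The sub-diffusion enters only through \eqref{clock}, so the argument holds for any continuous martingale whose quadratic variation has a bounded density, including Brownian motion. As in \cite{HSZ}, we do not treat driftless subordinators, for which \eqref{clock} fails. Nor do we treat a controlled diffusion coefficient, for which a spike can move the state by order $\sqrt\varepsilon$ and the remainders are no longer negligible.

\end{document}
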